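\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{A short proof that learning convex bodies is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Goyal and Rademacher that learning a
convex body in $\RR^d$ to accuracy $\eps$ takes $2^{\Omega(\sqrt{d/\eps})}$
random samples and membership queries. The proof gives $2^{\Omega(d)}$ for all
$\eps\le 1/8$. The hard bodies are obtained by attaching peaks to a polytope
whose facet normals form a linear code.
\end{abstract}

\section{Introduction}

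Suppose that we can draw uniformly random points from an unknown convex body
$K\subseteq\RR^d$, and can also ask whether points of our choice belong to $K$.
How many such queries does it take to approximate $K$, if computation is free?

The question of learning a convex body from its random points goes back to
Frieze, Jerrum and Kannan~\cite{FJK}. Goyal and Rademacher~\cite{GR} proved that
accuracy $\eps$ requires $2^{\Omega(\sqrt{d/\eps})}$ queries when
$8/d\le\eps\le1/8$. For labeled Gaussian samples, a lower bound of
$2^{\Omega(\sqrt d)}$ is due to Klivans, O'Donnell and Servedio~\cite{KOS}.
Later, Kur, Dagan and Rakhlin~\cite[Theorem~1]{KDR} showed that estimating the
uniform distribution on a convex body from $n$ samples has minimax risk at least
$c\,n^{-2/(d+1)}$ in squared Hellinger distance, for an absolute constant $c>0$.
Thus $2^{\Omega(d)}$ samples are already known to be necessary for a small enough
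constant accuracy. Their theorem is stated for samples alone.

Our aim is a simpler proof of the full theorem of~\cite{GR}. As in that paper,
the error $\dist(C,K)$ is the total variation distance between the uniform
distributions on $C$ and $K$, and the two kinds of queries are said to go to the
\emph{random oracle} and the \emph{membership oracle} of $K$.

\begin{theorem}\label{thm:main}
For every $d\ge1200$ there is a distribution $\mathcal D$ on convex bodies in
$\RR^d$ with the following property. Let $\eps\le1/8$, and let $K$ be drawn from
$\mathcal D$. If a randomized algorithm makes at most $q$ queries in total to the
random and membership oracles of $K$, and outputs a set $C$ with
\[
  \Pr\bigl(\dist(C,K)\le\eps\bigr)\ge 1/2,
\]
then $q\ge 2^{d/250}$. The probability is over $K$, the samples and the
algorithm's coins.
\end{theorem}

For $\eps\ge 8/d$ we have $\sqrt{d/\eps}\le d$, so this gives
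$q\ge2^{\Omega(\sqrt{d/\eps})}$ in the whole range of~\cite{GR}, with one
distribution for all $\eps$. Dimensions below $1200$ do not affect this
asymptotic statement; they are covered in Section~\ref{sec:discussion}, where we
also compare the proofs.

\paragraph{The proof in outline.}
We want a convex body with many small optional pieces that together carry a good
part of its volume. If each query concerns only one piece, the learner has to
guess most of them. Goyal and Rademacher use \emph{peaks}, that is, pyramids
attached to the facets of a cross-polytope. Adjacent facets of the cross-polytope
are nearly parallel, so convexity forces these peaks to be flat, and they carry
only a $1/d$ fraction of the volume. This small fraction is then amplified using
products of bodies and two codes.

The cube has the opposite defect. Its peaks can have as much volume as the cube
itself, because adjacent facets are orthogonal, but there are only $2d$ of them.
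We get the advantages of both by taking exponentially many facet normals with
small pairwise inner products, and then no amplification is needed. The normals
will form a linear code, which makes all the peaks congruent. The hard body keeps
one peak, chosen at random, out of each antipodal pair.

\section{Preliminaries}

We write $|A|$ for the volume of a measurable set and for the size of a finite
set. The distance between two sets is
\[
  \dist(C,K)=1-\frac{|C\cap K|}{\max(|C|,|K|)}.
\]
We will use it only through the implication
\begin{equation}\label{eq:dist}
  \dist(C,K)\le\tfrac18 \quad\Longrightarrow\quad |C\triangle K|\le\tfrac14|K|.
\end{equation}
Indeed, if $I=|C\cap K|$ is at least $\frac78\max(|C|,|K|)$, then
$|C\triangle K|=|K|+|C|-2I\le|K|-\frac67I\le\frac14|K|$.

The one result we quote is Hoeffding's inequality~\cite{Hoeffding}: if
$\sigma_1,\dots,\sigma_m$ are independent uniform signs, $a_1,\dots,a_m\in[-1,1]$
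and $s\ge0$, then
\begin{equation}\label{eq:hoeffding}
  \Pr\Bigl(\sum_i a_i\sigma_i\ge s\Bigr)\le e^{-s^2/(2m)}.
\end{equation}

The set $\{\pm1\}^d$ is a group under coordinatewise multiplication, with
identity $\ones=(1,\dots,1)$. Its subgroups are the binary \emph{linear codes}.
The next lemma is a case of the Gilbert--Varshamov bound~\cite{Varshamov}; we
include the standard proof.

\begin{lemma}\label{lem:code}
There is a subgroup $G$ of $\{\pm1\}^d$ such that $-\ones\in G$,
$|G|\ge e^{d/162}$, and $u\cdot v\le d/9$ for all distinct $u,v\in G$.
\end{lemma}

\begin{proof}
Call a sign vector \emph{heavy} if its coordinates sum to more than $d/9$. Let
$G\supseteq\{\ones,-\ones\}$ be maximal among the subgroups whose only heavy
element is $\ones$. For distinct $u,v\in G$ the product $uv$ is not heavy, which
says that $u\cdot v\le d/9$. Every coset $wG$ contains a heavy vector, since
otherwise the subgroup $G\cup wG$ would contradict maximality. So the number
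$2^d/|G|$ of cosets is at most the number of heavy vectors, which is at most
$2^de^{-d/162}$ by~\eqref{eq:hoeffding}.
\end{proof}

\section{The hard family: a code polytope with peaks}

\begin{proposition}\label{prop:family}
Let $d\ge1200$. For some $N\ge\frac12e^{d/162}$ there are pairwise disjoint sets
$O,T_1,-T_1,\dots,T_N,-T_N$ in $\RR^d$, with $|T_i|=1$ for all $i$ and
$|O|\le\frac52N$, such that
\[
  K_\sigma=O\cup\sigma_1T_1\cup\dots\cup\sigma_NT_N
\]
is a convex body for every $\sigma\in\{\pm1\}^N$.
\end{proposition}

\begin{proof}
Let $G=\{\pm u_1,\dots,\pm u_N\}$ be the code of Lemma~\ref{lem:code}. We work,
and measure volume, in its linear span $W\subseteq\RR^d$. Define
\begin{align*}
  O&=\{x\in W: u\cdot x\le d\ \text{ for all }u\in G\},\\
  L&=\{x\in W: (u+v)\cdot x\le 2d\ \text{ for all distinct }u,v\in G\},\\
  T_u&=\{x\in L: u\cdot x>d\}\qquad(u\in G).
\end{align*}
We call the sets $T_u$ peaks. Since $G=-G$ spans $W$, the set $O$ is a bounded
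polytope with $0$ in its interior. Also $O\subseteq L\subseteq2O$; for the second
inclusion, add the constraints for $u,v$ and for $u,-v$, with any $v\ne\pm u$.
Multiplication by $g\in G$ is an isometry that permutes $G$, so it preserves $W$,
$O$ and $L$ and maps $T_u$ to $T_{gu}$. Hence all peaks have the same volume $t$,
and $T_{-u}=-T_u$.

\emph{Convexity.} By the definition of $L$, a point of $L$ violates at most one
constraint of $O$. So $L$ is the disjoint union of $O$ and the peaks. Deleting
$T_u$ is the same as intersecting with the halfspace $u\cdot x\le d$. Therefore
the union of $O$ with any collection of peaks is a convex body in $W$.

\emph{Volume.} Let $F_u=\{x\in O:u\cdot x=d\}$. The $2N$ pyramids with base $F_u$
and apex $0$ are congruent and cover $O$, so each has volume at least $|O|/(2N)$.
The point $\frac95u$ lies in $L$: of two distinct $v,w\in G$ at least one differs
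from $u$, and so
\[
  (v+w)\cdot\tfrac95u\le\tfrac95\bigl(d+\tfrac d9\bigr)=2d.
\]
Thus the pyramid with base $F_u$ and apex $\frac95u$ lies in $L$ and, except for
its base, in $T_u$. As $u\cdot u=d$, its height is $\frac45$ of the height of the
pyramid with apex $0$. Hence $t\ge\frac45\cdot|O|/(2N)$, that is,
$|O|\le\frac52Nt$.

Put $T_i=T_{u_i}$. If $W\ne\RR^d$, replace every set by its product with a unit
cube in $W^\perp$ centered at the origin. Finally, dilate so that $t=1$.
\end{proof}

\section{Proof of the lower bound}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal D$ be the distribution of $K=K_\sigma$ for a uniformly random
$\sigma\in\{\pm1\}^N$. Either oracle can answer a query after reading at most one
sign of $\sigma$:
\begin{itemize}
\item Whether $x\in K$ depends only on $\sigma_i$ if $x\in T_i\cup(-T_i)$, and
does not depend on $\sigma$ if $x$ lies in no peak.
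\item To produce a sample, draw $x$ uniformly from the fixed body
$O\cup T_1\cup\dots\cup T_N$. Return $x$ if $x\in O$, and return $\sigma_ix$ if
$x\in T_i$. The result is uniform in $K$.
\end{itemize}

Suppose that $q\le N/16$. Condition on the algorithm's coins, the points drawn by
the random oracle, and the values of the signs that were read. This determines
the output $C$ and the set $U$ of unread indices, where $|U|\ge\frac{15}{16}N$.
The signs $\sigma_i$ with $i\in U$ are still independent and uniform.

Let $a_i=|C\cap T_i|-|C\cap(-T_i)|\in[-1,1]$. The part of $C\triangle K$ inside
$T_i\cup(-T_i)$ has volume exactly $1-a_i\sigma_i$. If $\dist(C,K)\le1/8$, then
by~\eqref{eq:dist} and $|K|=|O|+N\le\frac72N$,
\[
  \sum_{i\in U}(1-a_i\sigma_i)\le|C\triangle K|\le\tfrac78N,
  \qquad\text{and so}\qquad
  \sum_{i\in U}a_i\sigma_i\ge\tfrac1{16}N.
\]
By~\eqref{eq:hoeffding} this has conditional probability at most $e^{-N/512}$.
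Averaging, the algorithm succeeds with probability at most $e^{-N/512}$, which is
less than $1/2$ because $N\ge\frac12e^{1200/162}>512$. A successful algorithm
therefore has $q>N/16\ge\frac1{32}e^{d/162}\ge2^{d/250}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Several ingredients above come from~\cite{GR}: optional peaks on the facets of a
polytope, complementary pairs of peaks to equalize volumes, and the reduction of
both oracles to questions about peaks. Our $L$ generalizes the polytope in their
proof of convexity. The difference is the role of the code. In~\cite{GR} codes
decide which peaks are present and which bodies are multiplied together, while
here a single code supplies the facet normals. This removes the product
amplification, the outer code, the estimates of pairwise distances, the counting
of leaves in decision trees, and the choice of a block dimension in terms of
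$\eps$.

The last step, with one independent sign for each region, is the hypercube method
of Assouad~\cite{Assouad}. Kur, Dagan and Rakhlin~\cite{KDR} apply that method to
caps of the Euclidean ball. They obtain a bound that keeps growing as $\eps\to0$,
which ours does not. In exchange, we need no estimates for spherical caps or
Hellinger distances: our only volume computation compares two pyramids with the
same base.

\medskip

The range $8/d\le\eps\le1/8$ in~\cite{GR} is nonempty for $d\ge64$. To have
$q\ge2^{cd}$ with one constant $c>0$ in all these dimensions, it remains only to
exclude $q\le1$ for $64\le d<1200$. The cube does this. In the proof of
Proposition~\ref{prop:family} use the normals $\pm\sqrt d\,e_i$, with signed
permutations as the isometries and with apex $2u$. Then $N=d$ and $|K|\le3d$, and
for $q\le1$ the argument of Section~\ref{sec:proof} bounds the probability of
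success by $\exp\bigl(-(d/4-1)^2/(2d)\bigr)<1/2$.

\medskip

If the inner products in $G$ are at most $\delta d$, the apex can be placed at
$2u/(1+\delta)$, and the peaks have total volume at least
$\frac{1-\delta}{1+\delta}|O|$. For $G=\{\pm1\}^d$ we have $\delta=1-2/d$, and we
recover the cross-polytope of~\cite{GR} with its ratio $1/(d-1)$. For a small
constant $\delta$, exponentially many disjoint congruent peaks fill at least a
$(1-\delta)/2$ fraction of $L$. Each peak is a cap of $L$, that is, its
intersection with a halfspace. We do not know whether one half is the limit.

\begin{problem}
As $d\to\infty$, what is the largest fraction of a convex body in $\RR^d$ that
can be covered by pairwise disjoint caps, each of relative volume
$2^{-\Omega(d)}$?
\end{problem}

\end{document}
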